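# On the Spurious Local Maxima of Truncated Policy Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanilla policy gradient stops each trajectory after $H$ steps, which changes the discounted objective by only $O(\gamma^H)$. We ask whether this small change can create bad local maxima in a problem that has none. For tabular policies on $n$ states, each with initial probability at least $\rho$, we show that the answer changes at the critical horizon

$$H^*=\min\left\{\frac{\log(1/\rho)}{\log(1/\gamma)},\ \frac{n(1-\rho^{1/n})}{1-\gamma}\right\}.$$

Fix $\gamma$ and $\delta$ in $(0,1)$ and let $n\to\infty$. Above $(1+\delta)H^*$, every stationary point of the truncated objective is optimal up to a vanishing error. Below $(1-\delta)H^*$, there can be a strict local maximum with return at most $2$ that loses $\Omega(\gamma^2\delta/(1-\gamma))$. Softmax policy gradient can converge to it from the uniform policy with probability arbitrarily close to one. For transition kernels of rank $D$, the worst-case critical horizon is $\Theta(D/(1-\gamma))$, however many states there are.

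## 1. Introduction

Policy gradient methods maximize the discounted return $J$ of an agent by following gradients estimated from its trajectories. In practice the trajectories have a fixed length $H$, so the usual Monte-Carlo estimator is unbiased for a truncated return $J_H$ and biased for $J$. Mu & Klabjan (2024) show that this bias does not prevent escape from saddle points. Under their smoothness and noise assumptions, $H=O(\log(1/\epsilon))$ suffices to reach an $\epsilon$-second-order stationary point of $J$.

Such a guarantee does not say whether the point reached is a product of the truncation. The question is clearest for tabular policies with a fully supported initial distribution. There every local maximum of $J$ is global, so any bad local maximum of $J_H$ was created by the bias.

In this paper, we determine the horizons at which this can happen. The mechanism is a feedback loop. A state that the policy reaches mainly near time $H$ sees little of the future, so it is trained to act myopically. Earlier states learn to avoid it, and it therefore continues to be reached late. The critical horizon measures how long an $n$-state chain can delay its visits to a state.

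**Related Work**

*Escaping Saddle Points.* Zhang et al. (2020) and Yang et al. (2021) prove second-order convergence for unbiased estimators, and Mu & Klabjan (2024) treat biased ones. These results do not bound the return at the point found.

*Global Convergence.* Agarwal et al. (2021) and Bhandari & Russo (2024) show that stationary tabular policies of $J$ are optimal. Known failures involve an initial distribution without full support (Bhandari & Russo, 2024), slow convergence (Li et al., 2023), or an update that omits the discount (Nota & Thomas, 2020). Our examples have full support and the correct discount, and they trap the algorithm permanently.

*Truncation Bias.* Existing analyses bound the bias additively (Yuan et al., 2022; Guo et al., 2022). Combined with gradient domination, this bounds the loss of a stationary policy by $\gamma^H/\rho$ times polynomial factors. That argument accounts for the sufficiency of the first term of $H^*$, which diverges as $\rho\to0$. To our knowledge, the second term and the necessity of both terms are new. A time-independent policy for $J_H$ can also be viewed as a memoryless policy with a hidden clock, and partial observability is a classical source of pathologies (Singh et al., 1994). This view does not indicate how long a horizon removes them.

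*Hitting Times.* Chains of identical stages are extremal in several problems on absorption times (Aldous & Shepp, 1987; O'Cinneide, 1999; Yao, 2002). Norris et al. (2017) use such chains to make late first visits likely. Our delay line is of the same kind, and Lemma A.3 is a generating-function inequality in this tradition.

**Our Contributions**

- We show that above $H^*$, every stationary point of $J_H$ is nearly optimal for $J$, with an explicit exponential error bound. In particular, a horizon slightly above $n/(1-\gamma)$ suffices however small $\rho$ is.
- We prove a matching lower bound. It shows that $H^*$ is asymptotically exact, including its leading constant, uniformly in $\rho$.
- We show that the stochastic algorithm reaches these local maxima from the standard initialization $\theta_0=0$.
- For kernels of rank $D$, we locate the worst-case threshold within a factor of $1+\gamma$, independently of $n$ and $\rho$.

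Section 2 fixes notation. Sections 3 and 4 treat horizons above and below $H^*$, and Section 5 discusses other estimators and open questions. All proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Markov Decision Process

We consider a Markov decision process (MDP) with $n\ge2$ states, a finite action set at each state, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho_0$. For a policy $\pi(a|s)$, let

$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad J_H(\pi)=\mathbb E\sum_{t<H}\gamma^tr(s_t,a_t).$$

We write $V,Q$ for the value functions of $\pi$, and $V_j,Q_j$ for their $j$-step truncations. The optimal values are $V^*$ and $J^*$. Let $p_t(s)=\mathbb P(s_t=s)$, and define

$$d_H(s)=\sum_{t<H}\gamma^tp_t(s),\qquad \tilde Q(s,a)=\frac1{d_H(s)}\sum_{t<H}\gamma^tp_t(s)\,Q_{H-t}(s,a).$$

Differentiating the $H$ policy factors in the law of a trajectory gives

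$$\langle\nabla J_H(\pi),\pi'-\pi\rangle=\sum_sd_H(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)\tilde Q(s,a).\tag{1}$$

### 2.2 Policy Gradient Algorithm

We use the softmax policy $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ and the GPOMDP estimator (Baxter & Bartlett, 2001).

> **Algorithm 1: Truncated Vanilla Policy Gradient.** For $i=0,1,\dots$, sample a trajectory of length $H$ from $\rho_0$ under $\pi_{\theta_i}$, and set
> $$\theta_{i+1}=\theta_i+\mu\sum_{t<H}\nabla\log\pi_{\theta_i}(a_t|s_t)\sum_{t\le t'<H}\gamma^{t'}r(s_{t'},a_{t'}).$$

The expected step is $\mu\nabla_\theta J_H$. We call $\dot\theta=\nabla_\theta J_H$ the *softmax flow*.

### 2.3 Stationary Points

**Definition 2.1.** A policy $\pi$ is a *stationary point* of $J_H$ if (1) is nonpositive for every policy $\pi'$.

Local maxima are taken over the set of policies, so they are stationary points. Our upper bounds cover all stationary points and our examples are strict local maxima. Second-order information therefore does not move the threshold.

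## 3. Global Optimality Above the Critical Horizon

We measure the bias at each state relative to the weight of that state. Define

$$b(s)=\frac1{d_H(s)}\sum_{t<H}\gamma^tp_t(s)\,\gamma^{H-t}.$$

This is the average of $\gamma^{\text{remaining time}}$ over the discounted visits to $s$. It can be of constant order even when $\gamma^H$ is tiny.

### 3.1 Assumptions

**Assumption 3.1.** For some $\rho\in(0,1/n]$, we have $\rho_0(s)\ge\rho$ for all $s$.

We need no ergodicity or mixing condition. The *critical horizon* is

$$H^*=\min\left\{\frac{\log(1/\rho)}{\log(1/\gamma)},\ \frac{n(1-\rho^{1/n})}{1-\gamma}\right\}.$$

The first term attains the minimum when $\rho\ge\gamma^n$, and the second when $\rho\le\gamma^n$. As $\rho\to0$, $H^*$ increases to $n/(1-\gamma)$.

### 3.2 Main Result

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $H\ge H^*$. Let*

$$\varepsilon_H=2\exp\left(-\frac{(1-\gamma)(H-H^*)^2}{4H}\right).$$

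*Then $b(s)\le\varepsilon_H$ for every policy and state. Every stationary point of $J_H$ satisfies*

$$V^*(s)-V(s)\le\frac{\varepsilon_H}{(1-\gamma)^2}\quad\text{for all }s.$$

The number of states can be replaced by the rank of the kernel. This covers finite linear MDPs of any size.

**Theorem 3.3.** *Suppose Assumption 3.1 holds and the matrix $\mathcal P(s'|s,a)$, with rows indexed by $(s,a)$, has rank at most $D$. Then Theorem 3.2 holds with $H^*$ replaced by $D(1+\gamma)/(1-\gamma)$.*

*Proof.* See Appendix A.

**Corollary 3.4.** *In the setting of either theorem, the following hold.*

1. *If the policy converges along the softmax flow, its limit $\pi$ satisfies $J^*-J(\pi)\le\varepsilon_H/(1-\gamma)^2$.*
2. *Suppose each state has at most $A$ actions. Run truncated natural policy gradient, $\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp(\eta\tilde Q^{\pi_i}(s,a))$, from the uniform policy with $\eta=(1-\gamma)\sqrt{8\log(A)/K}$. Then*
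$$\frac1K\sum_{i<K}\big(J^*-J(\pi_i)\big)\le\frac1{(1-\gamma)^2}\left(\sqrt{\frac{\log A}{2K}}+\varepsilon_H\right).$$

*Proof.* See Appendix B.

## 4. Spurious Local Maxima Below the Critical Horizon

### 4.1 Setup

Fix $\gamma,\delta\in(0,1)$. Let $n$ be large, $0<\rho\le1/n$ and $2\le H\le(1-\delta)H^*$. Our MDP has a delay line $\ell_1,\dots,\ell_m$, a state $u=\ell_{m+1}$, two states $g$ and $o$, and a set $E$ of $n-m-3$ entry states. Each state outside $E$ has initial probability $\rho$. The remaining mass is uniform on $E$, so $\rho_0(v)\ge1/n$ for $v\in E$. If $\rho=1/n$, the initial distribution is uniform.

| State | Action | Reward | Next state |
|---|---|---|---|
| $v\in E$ | continue | $r_c$ | $u$ |
| $v\in E$ | exit | $(1-\kappa)r_g$ | $\ell_1$ with probability $\kappa$, otherwise $g$ |
| $u$ | continue | $r_c$ | uniform on $E$ |
| $u$ | exit | $1$ | $o$ |
| $\ell_i$, $i\le m$ | single action | $0$ | $\ell_{i+1}$ with probability $q$, otherwise $\ell_i$ |
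| $g$ | single action | $r_g$ | specified below |
| $o$ | single action | $0$ | $o$ |

The parameters depend on the horizon.

- *Short case, $H\le n-2$.* Let $m=H-2$, $q=1$, $y=\gamma$ and $r_g=1$. The state $g$ leads to $o$.
- *Long case, $H\ge n-1$.* Let $m=n-4$, $y=\gamma\delta/5$ and $r_g=(1-\gamma)(1+y)$. The state $g$ is absorbing, and $q$ is given by Lemma C.1.

In both cases, set

$$Y=1+y,\qquad r_c=Y-\gamma-\tfrac45\gamma y,\qquad\kappa=\gamma y/40.$$

Since $y\le\gamma$, all rewards lie in $[0,1]$.

Let $\pi^\circ$ be the policy that always exits. Under $\pi^\circ$, most of the discounted weight of $u$ arrives through the delay line just before time $H$. With so little time left, $u$ prefers the immediate reward. Given that choice, the entry states also prefer to exit.

### 4.2 Main Result

**Theorem 4.1.** *For all $\gamma,\delta\in(0,1)$ there is $n_0$ such that the following holds whenever $n\ge n_0$, $0<\rho\le1/n$ and $2\le H\le(1-\delta)H^*$. The MDP above satisfies Assumption 3.1, the policy $\pi^\circ$ is a strict local maximum of $J_H$, and*

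$$J(\pi^\circ)\le2,\qquad J^*-J(\pi^\circ)\ge\frac{\gamma^2\delta}{30(1-\gamma)}.$$

*Proof.* See Appendix C.

For fixed $\gamma$, we have $H^*\to\infty$ as $n\to\infty$, uniformly in $\rho\le1/n$. The worst loss of a local maximum therefore tends to zero above $(1+\delta)H^*$ and stays bounded away from zero below $(1-\delta)H^*$. For $\gamma$ near one, $\pi^\circ$ collects only an $O((1-\gamma)/\delta)$ fraction of the optimal return.

The construction also shows that the horizon in Theorem 3.3 is asymptotically tight within a factor of $1+\gamma$, even for uniform $\rho_0$. Given $2\le H\le(1-2\delta)D/(1-\gamma)$ with $D\ge n_0$, take $n=D$ and let $1/\rho$ be an integer large enough that $H\le(1-\delta)H^*$. Then add entry states until there are $1/\rho$ states, keeping all other parameters. The rank is at most $m+4\le D$, and the proof of Theorem 4.1 does not use the size of $E$.

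The next result shows that no adversarial initialization is needed.

**Theorem 4.2.** *In the setting of Theorem 4.1, replace each action at $u$ by $k=\lceil21(n/\kappa)\log(28/\rho)\rceil$ identical copies. Run Algorithm 1 from $\theta_0=0$ with constant step size $\mu$. With probability tending to one as $\mu\to0$, all continuation probabilities converge to zero, and hence $J(\pi_{\theta_i})\to J(\pi^\circ)$. On the same MDP, the softmax flow of the untruncated objective converges in value to $J^*$.*

*Proof.* See Appendix D.

This is consistent with Mu & Klabjan (2024). The gradient and Hessian of $J$ with respect to $\theta$ vanish along the trapped iterates, so these are eventually $\epsilon$-second-order stationary for every $\epsilon>0$.

## 5. Conclusion

We have determined the horizon below which truncation can create bad local maxima for tabular policy gradient.

The result separates estimators that additive bias bounds treat alike. For the truncated actor-critic estimator with an exact critic, the mean update is (1) with $Q$ in place of $\tilde Q$, so its stationary points are optimal for every $H\ge1$. Discarding the last $L$ score terms, as in Zhang et al. (2021) and Guo et al. (2022), leaves more than $L$ steps after every retained visit. The proof of Lemma A.1 then bounds the loss by $\gamma^L/(1-\gamma)^2$, independently of $n$ and $\rho$. Theorem 4.1 shows that the unmodified estimator has no comparable guarantee.

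Our lower bounds are worst-case and asymptotic in $n$, and our upper bounds do not address sample complexity. It remains open to close the factor $1+\gamma$ for low-rank kernels, and to remove the convergence hypothesis from the first part of Corollary 3.4.

## Appendix A. Proof of Theorems 3.2 and 3.3

### A.1 Key Lemmas and Proof Sketch

We first bound the loss by the relative bias, and the relative bias by the growth of a generating function. We then control that growth using either the number of states or the rank.

**Lemma A.1.** *For every policy, $0\le Q(s,a)-\tilde Q(s,a)\le b(s)/(1-\gamma)$. At a stationary point, $V^*-V\le\max_sb(s)/(1-\gamma)^2$.*

*Proof.* The first claim follows by averaging $0\le Q-Q_j\le\gamma^j/(1-\gamma)$. At a stationary point, (1) and $d_H(s)>0$ give

$$\max_a\tilde Q(s,a)=\sum_a\pi(a|s)\tilde Q(s,a)\le V(s).$$

Hence $\max_aQ(s,a)\le V(s)+b(s)/(1-\gamma)$. Iterating the Bellman optimality operator proves the second claim. ∎

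Fix a policy, with transition matrix $P$, and a state $s$. Let $T\ge0$ be the hitting time of $s$. With the convention $z^\infty=0$, define

$$\Psi(z)=\sum_{t\ge0}p_t(s)z^t,\qquad h(z)=\mathbb E_{\rho_0}[z^T].$$

Note that $h(\gamma)\ge\rho_0(s)\ge\rho$.

**Lemma A.2.** *For $\gamma\le z<1$,*

$$b(s)\le\Big(\frac\gamma z\Big)^H\frac{\Psi(z)}{\Psi(\gamma)}\le\Big(\frac\gamma z\Big)^H\,\frac{1-\gamma}{1-z}\,\frac{h(z)}{h(\gamma)}.$$

*Proof.* The numbers $c_t=\gamma^tp_t(s)/\Psi(\gamma)$ sum to one. Since $b(s)\le1$,

$$b(s)=\sum_{t<H}c_t\gamma^{H-t}+b(s)\sum_{t\ge H}c_t\le\sum_{t\ge0}c_t(\gamma/z)^{H-t}.$$

This is the first inequality. Let $T^+$ be the return time to $s$, and let $F(z)=\mathbb E_s[z^{T^+}]$. The strong Markov property gives $\Psi=h/(1-F)$. The second inequality follows because

$$\frac{1-F(z)}{1-z}=\sum_{j\ge0}\mathbb P_s(T^+>j)z^j$$

is nondecreasing in $z$. ∎

**Lemma A.3.** *Let $0\le\sigma<1$ and $z=\gamma/(1-\sigma(1-\gamma))$. Then*

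$$\frac{h(z)}{h(\gamma)}\le\big(1-\sigma+\sigma h(\gamma)^{1/n}\big)^{-n}.$$

*Proof.* See Appendix A.3.

**Lemma A.4.** *If $P$ has rank at most $D$, then for $1\le w<1/\gamma$,*

$$\frac{\Psi(\gamma w)}{\Psi(\gamma)}\le\Big(\frac{w-\gamma}{1-\gamma w}\Big)^D.$$

*Proof.* See Appendix A.4.

### A.2 Proof of the Theorems

By Lemma A.1, it suffices to bound $b(s)$. Write the threshold in the relevant theorem as $(1-\delta)H$, with $0\le\delta<1$. Set $\Lambda=(1-\gamma)H$ and $\sigma=\delta/2$. We must show that $b(s)\le2e^{-\Lambda\delta^2/4}$.

*First term of $H^*$.* Here $\rho=\gamma^{(1-\delta)H}$. Cauchy–Schwarz gives $h(\sqrt\gamma)\le\sqrt{h(\gamma)}$. Lemma A.2 with $z=\sqrt\gamma$ yields

$$b(s)\le2(\gamma^H/\rho)^{1/2}=2\gamma^{\delta H/2}\le2e^{-\Lambda\delta/2}.$$

*Second term of $H^*$.* Here $\alpha=1-\rho^{1/n}$ satisfies $n\alpha=(1-\delta)\Lambda$. Take $z$ as in Lemma A.3. Then

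$$\frac{1-\gamma}{1-z}=\frac{\gamma}{z(1-\sigma)}\le2.$$

Lemmas A.2 and A.3, together with $-\log(1-\sigma\alpha)\le\sigma\alpha/(1-\sigma)$, give

$$b(s)\le\frac{2(1-\sigma(1-\gamma))^H}{(1-\sigma\alpha)^n}\le2\exp\Big(-\sigma\Lambda\,\frac{\delta-\sigma}{1-\sigma}\Big)\le2e^{-\Lambda\delta^2/4}.$$

*Rank $D$.* The rows of $P$ are mixtures of rows of $\mathcal P$, so Lemma A.4 applies. Let $\zeta=\sigma(1-\gamma)/(1+\gamma)$ and $w=(1+\zeta)/(1-\zeta)<1/\gamma$. Then

$$\frac{w-\gamma}{1-\gamma w}=\frac{1+\sigma}{1-\sigma},\qquad D\sigma=(1-\delta)H\zeta.$$

For $0\le t<1$ we have $2t\le\log\frac{1+t}{1-t}\le\frac{2t}{1-t^2}$. Lemmas A.2 and A.4 therefore give

$$\log b(s)\le-2H\zeta\Big(1-\frac{1-\delta}{1-\sigma^2}\Big)\le-H\zeta\delta\le-\frac{\Lambda\delta^2}4.\qquad∎$$

### A.3 Proof of Lemma A.3

Let $h_x(z)=\mathbb E_x[z^T]$. We construct a concave function $\psi$ such that $h_x(z)\le\psi(h_x(\gamma))$ for every state $x$.

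List the distinct positive values among $h(\gamma)$ and the $n$ numbers $h_x(\gamma)$ as $w_1<\dots<w_{I+1}=1$. Then $I\le n$. Define $e_i>0$ by

$$e_{I+1}=1,\qquad e_{i+1}=e_i\Big(1-\sigma+\sigma\frac{w_i}{w_{i+1}}\Big).$$

Let $\psi$ interpolate linearly between $\psi(0)=0$ and the values $\psi(w_i)=e_iw_i$. Its slope is $e_1$ on $[0,w_1]$ and $(1-\sigma)e_i$ on $[w_i,w_{i+1}]$. The $e_i$ are nonincreasing, so $\psi$ is concave.

Suppose $x\ne s$ and $h_x(\gamma)=w_i$. Then $\sum_{x'}P(x,x')h_{x'}(\gamma)=w_i/\gamma$. Jensen's inequality and concavity give

$$\sum_{x'}P(x,x')\psi(h_{x'}(\gamma))\le\psi(w_i/\gamma)\le\psi(w_i)+(1-\sigma)e_iw_i\Big(\frac1\gamma-1\Big)=\frac{\psi(w_i)}z.$$

If instead $h_x(\gamma)=0$, the left side is zero. Thus $z^t\psi(h_{s_t}(\gamma))$, stopped at $T$, is a nonnegative supermartingale. Since $\psi(1)=1$, we obtain $h_x(z)\le\psi(h_x(\gamma))$. Averaging over $\rho_0$ and applying Jensen's inequality again gives $h(z)\le\psi(h(\gamma))$.

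Let $h(\gamma)=w_j$. We have shown that

$$\frac{h(z)}{h(\gamma)}\le e_j=\prod_{i=j}^I\Big(1-\sigma+\sigma\frac{w_i}{w_{i+1}}\Big)^{-1}.$$

The ratios $w_i/w_{i+1}$ have product $h(\gamma)$. Append ratios equal to one until there are $n$ of them. The claim now follows from convexity of $t\mapsto\log(1-\sigma+\sigma e^t)$. ∎

### A.4 Proof of Lemma A.4

We use the classical Bernstein–Walsh argument for rational functions. Factor $P=BC$ with inner dimension $D$. Since $(I-zBC)^{-1}=I+zB(I-zCB)^{-1}C$, we have

$$\Psi(z)=\frac{N(z)}{\prod_{i=1}^D(1-\lambda_iz)}$$

for a polynomial $N$ of degree at most $D$. Each $\lambda_i$ is zero or an eigenvalue of $P$, so $a_i=\gamma\lambda_i$ satisfies $|a_i|\le\gamma$.

The function $f(w)=N(\gamma w)/\prod_i(w-\bar a_i)$ is analytic on $|w|\ge1$, including at infinity. On the unit circle, $|w-\bar a_i|=|1-a_iw|$. Hence $|f(w)|=|\Psi(\gamma w)|\le\Psi(\gamma)$ there, because $\Psi$ has nonnegative coefficients. The maximum principle gives, for real $1\le w<1/\gamma$,

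$$\Psi(\gamma w)\le\Psi(\gamma)\prod_i\frac{|w-\bar a_i|}{|1-a_iw|}.$$

Finally, for $|a|\le\gamma$,

$$\frac{|w-\bar a|^2}{|1-aw|^2}=1+\frac{(w^2-1)(1-|a|^2)}{|1-aw|^2}\le\Big(\frac{w-|a|}{1-|a|w}\Big)^2\le\Big(\frac{w-\gamma}{1-\gamma w}\Big)^2.\qquad∎$$

## Appendix B. Proof of Corollary 3.4

*Part 1.* We show that the limit is a stationary point. Fix $s$, and let

$$Z=\sum_ae^{\theta_{s,a}},\qquad G_a=d_H(s)\Big(\tilde Q(s,a)-\sum_{a'}\pi(a'|s)\tilde Q(s,a')\Big).$$

By (1), the flow is $\dot\theta_{s,a}=\pi(a|s)G_a$. Thus $\sum_a\theta_{s,a}$ is constant, and

$$\frac d{dt}e^{-\theta_{s,a}}=-\frac{G_a}Z.\tag{2}$$

Suppose some $G_a$ is eventually bounded below by a positive constant. Then (2) forces $\int_0^\infty dt/Z<\infty$. Every $G_{a'}$ is bounded, so (2) also shows that every $\theta_{s,a'}$ is bounded below. Their sum is constant, so they are all bounded. Hence $Z$ is bounded, a contradiction. The limit of each $G_a$ is therefore nonpositive, which is stationarity.

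*Part 2.* We follow the regret argument of Agarwal et al. (2021). Let $\pi^*$ be optimal, with normalized discounted state distribution $d^*$. The performance difference identity (Kakade & Langford, 2002) states that

$$J^*-J(\pi_i)=\frac1{1-\gamma}\,\mathbb E_{s\sim d^*}\big\langle\pi^*(\cdot|s)-\pi_i(\cdot|s),\,Q^{\pi_i}(s,\cdot)\big\rangle.$$

By Lemma A.1, replacing $Q$ by $\tilde Q$ changes the inner product by at most $\varepsilon_H/(1-\gamma)$. For any $K$ gain vectors with entries in $[0,1]$, exponential weights with rate $\sqrt{8\log(A)/K}$ has regret at most $\sqrt{K\log(A)/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply this at each state to the gains $(1-\gamma)\tilde Q^{\pi_i}(s,\cdot)$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Key Lemmas and Proof Sketch

Throughout, $n$ is sufficiently large in terms of $\gamma$ and $\delta$ only. We have $\rho\le1/n$ and $m+2\le H\le\log(1/\rho)/\log(1/\gamma)$. Consequently, as $n\to\infty$,

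$$\rho_0(E)\ge1-(H+1)\rho\to1,\qquad H^2\rho^{\delta/2}\to0,\tag{3}$$

uniformly in $\rho$ and $H$. In particular, we may assume $\rho_0(E)\ge5/6$.

Let $\varphi(j)$ be the probability that the passage from $\ell_1$ to $u$ takes $j$ steps. The first lemma shows that discounted arrivals before time $H$ concentrate near $H$, and that their weight is much larger than $\rho$.

**Lemma C.1.** *Let $\lambda=1-\delta(1-\gamma)/2$. In the short case, and for a suitable $q\in(0,1)$ in the long case,*

$$\varphi(j-1)\le\gamma\lambda\,\varphi(j)\quad(1\le j\le H-2),\qquad\gamma^{H-1}\varphi(H-2)\ge\frac{\gamma^2(1-\gamma)\delta}{2H}\,\rho^{1-\delta/2}.$$

*Proof.* See Appendix C.3.

For $s\in E\cup\{u\}$, let $x_s$ be the probability of continuing. Let $x$ be the average of $x_v$ over $v\in E$. By (1),

$$\Gamma_s:=-\frac{\partial J_H}{\partial x_s}=d_H(s)\big(\tilde Q(s,\mathrm{exit})-\tilde Q(s,\mathrm{continue})\big).$$

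**Lemma C.2.** *If $x_u\le7/12$, then $V\le Y$ at every state, and $\Gamma_v\ge\kappa\rho_0(v)$ for all $v\in E$. If also $x\le1/2$, then $\Gamma_u\ge\rho-14x$.*

*Proof.* See Appendix C.4.

### C.2 Proof of the Theorem

The function $J_H$ is a polynomial on the cube of continuation probabilities. By Lemma C.2, all its partial derivatives are strictly negative at the origin. Thus $\pi^\circ$ is a strict local maximum. The same lemma gives $J(\pi^\circ)\le Y\le2$.

Always continuing earns $r_c/(1-\gamma)$ from any entry state. Since $V^*\ge V$ elsewhere and $y\ge\gamma\delta/5$,

$$J^*-J(\pi^\circ)\ge\frac56\Big(\frac{r_c}{1-\gamma}-Y\Big)=\frac{\gamma y}{6(1-\gamma)}\ge\frac{\gamma^2\delta}{30(1-\gamma)}.\qquad∎$$

### C.3 Proof of Lemma C.1

In the short case, $\varphi(H-2)=1$ and $\gamma^{H-1}\ge\rho^{1-\delta}$, which proves both claims.

In the long case, set $N=H-2$, $\xi=(m-1)/(N-1)\in(0,1)$ and $\beta=\gamma\lambda$. We have $1-\beta\le(1+\delta/2)(1-\gamma)$. The second term of $H^*$ then gives, for large $n$,

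$$\frac{1-\beta}\xi\le(1+\delta/2)(1-\delta)\frac n{n-5}(1-\rho^{1/n})\le(1-\delta/2)(1-\rho^{1/n}).$$

Hence $\xi>1-\beta\ge1-\gamma$, and $q=1-(1-\xi)/\beta$ lies in $(0,1)$. By Bernoulli's inequality,

$$\frac{\beta q}\xi=1-\frac{1-\beta}\xi\ge\max\big\{\delta/2,\ \rho^{(1-\delta/2)/n}\big\}.\tag{4}$$

The passage time is negative binomial, with $\varphi(j)=\binom{j-1}{m-1}q^m(1-q)^{j-m}$ for $j\ge m$. For $m<j\le N$,

$$\frac{\varphi(j-1)}{\varphi(j)}=\frac{j-m}{(j-1)(1-q)}\le\frac{1-\xi}{1-q}=\beta.$$

For $j\le m$ we have $\varphi(j-1)=0$. This proves the first claim.

For the second, write

$$\varphi(N)=q\left[\binom{N-1}{m-1}\xi^{m-1}(1-\xi)^{N-m}\right]\Big(\frac{\beta q}\xi\Big)^{m-1}\beta^{-(N-1)}.$$

The bracket is at least $1/N$, since $m-1$ is a mode of the binomial law with parameters $N-1$ and $\xi$. By (4), $q\ge(1-\gamma)\delta/2$ and $(\beta q/\xi)^{m-1}\ge\rho^{1-\delta/2}$. Finally, $\gamma^{H-1}\beta^{-(N-1)}\ge\gamma^2$. ∎

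### C.4 Proof of Lemma C.2

*Step 1: Bound the values.* Let $\bar V$ equal $Y$ on $E$, equal $1+0.7y$ on the line and at $u$, and equal the true value at $g$ and $o$. We check that the Bellman operator of $\pi$ does not increase $\bar V$. Note that

$$r_c+\gamma Y=1+y+\gamma y/5\le1+1.2y.\tag{5}$$

At $u$, the operator therefore gives at most $1+1.2yx_u\le1+0.7y$. At $v\in E$, continuing gives $r_c+\gamma(1+0.7y)=Y-4\kappa$. Exiting gives $(1-\kappa)Y+\kappa\gamma(1+0.7y)\le Y$. The other states are immediate. Since rewards are nonnegative, for all $j$ we obtain

$$V_j\le V\le\bar V\le Y\le2,\qquad Q_j(v,\mathrm{continue})\le Y-4\kappa.\tag{6}$$

*Step 2: Bound $\Gamma_v$.* Let $Y_j=r_g+\gamma V_{j-1}(g)$. Then $Q_j(v,\mathrm{exit})=(1-\kappa)Y_j+\kappa\gamma V_{j-1}(\ell_1)$, so

$$|Q_j(v,\mathrm{exit})-Y_j|\le2\kappa.\tag{7}$$

In the short case, $Y_j=Y$ for $j\ge2$, so exiting beats continuing by at least $2\kappa$. For $j=1$, the difference is $1-\kappa-r_c=31\kappa$.

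In the long case, $Y_j=Y(1-\gamma^j)$, so the difference is at least $2\kappa-2\gamma^j$. Its average over the visits to $v$ is at least $2\kappa-2b(v)$. The set $E$ is always entered uniformly, so $p_t(v)\le1/|E|\le2\rho_0(v)$. Hence $b(v)\le2H\gamma^H$, which is at most $\kappa/2$ for large $n$ because $H\ge n-1$.

In both cases, $\Gamma_v\ge\kappa d_H(v)\ge\kappa\rho_0(v)$.

*Step 3: Evaluate the delayed visits to $u$.* A visit to $u$ at time $t<H$ has weight $\gamma^t$ and remaining time $j=H-t$. It contributes $\gamma^t\Delta_j$ to $\Gamma_u$, where

$$\Delta_j=1-r_c-\frac\gamma{|E|}\sum_{v\in E}V_{j-1}(v)\ge-2.$$

Call a visit *delayed* if it is the first visit to $u$ of a trajectory that starts in $E$ and exits at time $0$. The delayed visits before time $H$ have expected total weight

$$W=(1-x)\rho_0(E)\,\kappa\sum_{1\le t<H}\gamma^t\varphi(t-1)\le1.$$

Since $W\ge(\kappa/3)\gamma^{H-1}\varphi(H-2)$, Lemma C.1 and (3) give, for large $n$,

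$$\kappa W\ge(m+1)\rho.\tag{8}$$

We claim that the weighted average of $\Delta_j$ over delayed visits is at least $16\kappa-2x$. In the short case, every delayed visit has $j=1$, and $\Delta_1=32\kappa$.

In the long case, (6) and (7) give $V_{j-1}(v)\le Y(1-\gamma^{j-1})+2\kappa+2x_v$. Together with (5) and $2\kappa\le y/20$, this yields

$$\Delta_j\ge\gamma^j-\tfrac54y-2x.$$

By Lemma C.1, the weight of remaining time $j+1$ is at most $\lambda$ times that of $j$. The remaining time is therefore stochastically dominated by the geometric law $(1-\lambda)\lambda^{j-1}$, $j\ge1$. So the average of $\gamma^j$ is at least

$$\frac{\gamma(1-\lambda)}{1-\gamma\lambda}=\frac{\gamma\delta}{2+\gamma\delta}\ge\frac53y.$$

Since $\frac53y-\frac54y\ge16\kappa$, the claim follows.

*Step 4: Bound the other visits.* Let $W'=d_H(u)-W$. A first visit that is not delayed comes from a start on the line or at $u$, or from continuing at time $0$. Such visits have expected weight at most $(m+1)\rho+x$. After any visit to $u$, the probability of another is at most $x+\kappa$. Hence

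$$W'\le(m+1)\rho+x+(x+\kappa)(W+W').$$

As $x+\kappa\le2/3$ and $W\le1$, we get $W'\le3\big((m+1)\rho+2x+\kappa W\big)$. Combining this with Step 3 and (8),

$$\Gamma_u\ge(16\kappa-2x)W-2W'\ge10\kappa W-6(m+1)\rho-14x\ge\rho-14x.\qquad∎$$

## Appendix D. Proof of Theorem 4.2

Let $x_s$ now denote the total probability of the copies of continue. The objective depends only on these totals, so Lemma C.2 still applies. Write $k_u=k$, and $k_v=1$ for $v\in E$. By (1),

$$\frac{\partial J_H}{\partial\theta_{s,a}}=\begin{cases}\pi(a|s)\,x_s\Gamma_s&\text{if }a\text{ is a copy of exit},\\-\pi(a|s)(1-x_s)\Gamma_s&\text{if }a\text{ is a copy of continue}.\end{cases}\tag{9}$$

For each copy $a$ of continue at $s$, let $\Theta_{s,a}$ be the mean of the exit parameters at $s$ minus $\theta_{s,a}$. Jensen's inequality gives $\pi(a|s)\le e^{-\Theta_{s,a}}$. Thus

$$x_s\le S_s:=\sum_{a\text{ continue}}e^{-\Theta_{s,a}}.$$

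Let $S=\sum_{s\in E\cup\{u\}}S_s$.

*Step 1: The softmax flow drives $S$ to zero.* Along the flow from $\theta=0$, copies of an action keep equal parameters, and all entry states behave identically. So we may write $\Theta_s$ for $\Theta_{s,a}$, and we have $x_v=x$. Moreover,

$$x_s=\frac1{1+e^{\Theta_s}},\qquad\dot\Theta_s=\frac2{k_s}x_s(1-x_s)\Gamma_s.$$

Consider the flow up to the first time that $x_u=7/12$. By Lemma C.2, $\Theta_v$ increases, so $x\le1/2$ and $\dot\Theta_v\ge\kappa x/n$. Since $x>\rho/28$ implies $\Theta_v<\log(28/\rho)$,

$$\int x\,\mathbf 1\{x>\rho/28\}\,dt\le\frac n\kappa\log\frac{28}\rho.$$

Lemma C.2 also gives $\dot\Theta_u\ge-(7/k)\,x\,\mathbf 1\{x>\rho/28\}$. By the choice of $k$, we have $\Theta_u\ge-1/3>\log(5/7)$. Hence $x_u$ never reaches $7/12$.

The inequality $\dot\Theta_v\ge\kappa x/n$ therefore holds for all time, which forces $\Theta_v\to\infty$. Eventually $\Gamma_u\ge\rho/2$, so $\Theta_u\to\infty$ as well. Thus $S\to0$.

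*Step 2: The noise is unlikely to undo a small value of $S$.* Suppose $S\le\rho/28$ at an iterate of Algorithm 1. By Lemma C.2, $\Gamma_s\ge\kappa\rho$ for all $s\in E\cup\{u\}$. The next increment of $\Theta_{s,a}$ is $\mu X$, where

$$X=\sum_{t<H}\mathbf 1\{s_t=s\}\,\chi(a_t)\sum_{t\le t'<H}\gamma^{t'}r(s_{t'},a_{t'}),$$

$$\chi(a')=\frac{\mathbf 1\{a'\text{ is an exit}\}-(1-x_s)}{k_s}-\mathbf 1\{a'=a\}+\pi(a|s).$$

We have $|\chi|\le2$ and $\sum_{a'}\pi(a'|s)|\chi(a')|\le4x_s$. With $M=(1-\gamma)^{-2}$, it follows that $|X|\le2M$ and $\mathbb E|X|\le4Mx_s$, conditionally on the iterate. Together with (9), this gives

$$\mathbb EX^2\le8M^2x_s,\qquad\mathbb EX\ge\frac{\kappa\rho}{2k}\,x_s.$$

Take $\mu\le\kappa\rho/(32kM^2)$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain

$$\mathbb Ee^{-\mu X}\le1-\frac{\mu\kappa\rho}{4k}\,x_s.$$

So $S$, stopped when it first exceeds $\rho/28$, is a nonnegative supermartingale. Before it is stopped, its expected decrease per step is at least

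$$\frac{\mu\kappa\rho}{4k}\sum_sx_sS_s\ge\frac{\mu\kappa\rho}{4k}\sum_sx_s^2.$$

Suppose $S\le\epsilon\rho/28$ at some iterate, where $0<\epsilon<1$. By the maximal inequality, the process started there is never stopped with probability at least $1-\epsilon$. On that event, the values $x_s^2$ are almost surely summable over the iterations, so $x_s\to0$.

*Step 3: Combine the two steps.* Choose a time $t_0$ at which the flow satisfies $S<\epsilon\rho/28$. The estimator is bounded and unbiased for the Lipschitz field $\nabla_\theta J_H$. By Doob's and Gronwall's inequalities, $\theta_{\lfloor t_0/\mu\rfloor}$ converges in probability to the flow at time $t_0$ as $\mu\to0$. By Step 2, the probability that all $x_s$ tend to zero has limit inferior at least $1-\epsilon$. Since $\epsilon$ is arbitrary, this proves the first claim.

*Step 4: The untruncated flow.* This claim is a continuous-time form of Theorem 5.1 of Agarwal et al. (2021), and we include a short proof. Let $d^{s'}$ be the discounted state weights starting from $s'$. Along the flow with $H=\infty$,

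$$\frac d{dt}V(s')=\sum_{s,a}d^{s'}(s)\,d_\infty(s)\,\pi(a|s)^2\big(Q(s,a)-V(s)\big)^2\ge0.$$

Thus $V$ and $Q$ converge. Since $d_\infty\ge\rho$, the argument following (2) excludes a positive limit of $Q(s,a)-V(s)$. The limit of $V$ therefore solves the Bellman optimality equation, so it equals $V^*$. ∎
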